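# The Continuous Gradient Flow of Two-Layer Neural Networks Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational cost of the continuous (mean-field) gradient flow of two-layer neural networks. The model is fixed: sigmoid activation, both layers trained, standard Gaussian initialization and square loss. Only the data vary. We prove that computing one prediction of the flow to constant accuracy, after a training time polynomial in the dimension, is PSPACE-complete. This holds even when the target is an affine function of one coordinate. Unless P = PSPACE, therefore, no deterministic discretization of the flow has polynomial cost, and analogous statements hold for randomized and quantum algorithms. For a training set of polynomial size the problem is NP-hard and lies in $\mathrm P^{\#\mathrm P}$. For softplus networks with weight decay, we show that NP-hardness survives perturbation of the labels.

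**Contents.** 1 Introduction · 2 The continuous model · 3 Upper bounds · 4 Programming the gradient flow · 5 Analyzing the flow · 6 The cost of discretization · 7 A robust example · 8 Discussions

## 1 Introduction

We study the cost of discretizing the continuous formulation of machine learning. In the framework of E, Ma and Wu [9], the basic object is a gradient flow for a probability distribution over neurons. The particle method turns this flow into the usual two-layer network. Other schemes, such as smoothed particle or spectral methods, give other algorithms. Since the represented function is an expectation, one may hope for Monte Carlo rates in every dimension. Accordingly, [9] asks for discretizations that are stable over long times, and leaves their error analysis open.

The general error bounds for particles do have the Monte Carlo rate, but their constants grow at least exponentially with the training time. They say nothing at times polynomial in the dimension. This could be a weakness of the estimates, a weakness of the particle method, or a property of the equation. We show that it is a property of the equation.

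Consider the task of computing a prediction of a sigmoid network after polynomial training time.

1. If the width and the training set have polynomial size, the task can be done in polynomial time (Proposition 2).
2. For the continuous flow on a training set of polynomial size, it is NP-hard and lies in $\mathrm P^{\#\mathrm P}$ (Theorem 9).
3. For the continuous flow on an efficiently samplable data distribution, it is PSPACE-complete (Theorem 9).

The third statement shows that high-dimensional integration is only part of the difficulty. Even with a #P oracle, which evaluates such integrals to exponential accuracy, no polynomial-time scheme can follow the flow unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$.

The closest earlier work falls into four groups.

1. *Mean-field limits.* The flow was derived in [8, 19, 20, 21], and dimension-free bounds on bounded time intervals appear in [18]. Polynomial width suffices over long times under additional stability or decay assumptions [11, 12]. The width needed by independently sampled particles can also be exponential [13]. These results concern the particle method, whereas ours concern all algorithms.
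2. *Hardness of risk minimization* [4, 5, 23]. Such results do not by themselves apply to the flow, which need not find a minimizer in polynomial time.
3. *Computation by gradient descent.* Online gradient descent encodes PSPACE computations when run for exponentially many steps [7]. Specially designed networks emulate polynomial-time learning algorithms [2]. Here the time is polynomial, and neither the architecture nor the initialization is designed.
4. *Complexity of differential equations.* Specially built Lipschitz ODEs are PSPACE-complete at exponential accuracy [15], while polynomial ODEs are tractable along curves of polynomial length [6]. Nonlinear quantum dynamics gains computational power by magnifying exponentially small averages [1, 3], and our construction uses the same principle.

The idea of the proof is as follows. The Gaussian initialization gives every neuron a random address in $\{\pm1\}^n$, so the continuum of neurons becomes a parallel computer with $2^n$ processors. Further coordinates of the inner weight serve as bits. Each bit sits in a potential that slowly changes from a single well to a double well, and an exponentially weak force decides where it falls. This way of switching a bit is an old one [16, 17].

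The residual at a training input sums over the neurons that the input activates, which lets one group of neurons read another. Polynomially many rounds of reading evaluate a quantified Boolean formula. The work lies in obtaining all of this from the square loss, in which every interaction acts in both directions.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants. The symbol $\mathrm{poly}$ denotes a quantity bounded by a fixed polynomial in the size parameter. Unless marked otherwise, $\mathbb E$ and $\mathbb P$ refer to the initialization. The values $+1$ and $-1$ stand for true and false.

## 2 The continuous model

### 2.1 The gradient flow

Let $\sigma(s)=1/(1+e^{-s})$. Let $\mu$ be the uniform distribution on a list $(x_r,y_r)_{r=1}^J$ in $\mathbb R^d\times\mathbb R$, with repetitions allowed. Define
$$
f(x;\rho)=\mathbb E_{(a,b)\sim\rho}[a\,\sigma(b^Tx)],\qquad \mathcal R(\rho)=\tfrac12\,\mathbb E_\mu\big(f(x;\rho)-y\big)^2 .
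$$
There is no separate bias term. The conservative gradient flow of [9] is
$$
\partial_t\rho=\nabla\cdot\Big(\rho\,\nabla\frac{\delta\mathcal R}{\delta\rho}\Big),\qquad \rho_0=\mathcal N(0,I_{d+1}). \tag{1}
$$
We use it in characteristic form. With $(a_0,b_0)=\xi\sim\rho_0$,
$$
\begin{gathered}
\dot a=g_t(b),\qquad \dot b=a\nabla g_t(b),\\
g_t(b)=\mathbb E_\mu\big[(y-f_t(x))\,\sigma(b^Tx)\big],\qquad f_t(x)=\mathbb E\big[a_t\,\sigma(b_t^Tx)\big].
\end{gathered}\tag{2}
$$
A solution is required to have $\mathbb E|a_t|$ locally bounded. We call each trajectory $w_t=(a_t,b_t)$ a *particle*.

### 2.2 The computational problem

An *instance* consists of the data, a time $T$ and an input $x_*$, all rational. It comes with an integer $N$, written in unary, that bounds $d$, $T$, $|x_*|$, all $|x_r|$ and $|y_r|$, and the length of the description. We may assume that $N$ is large.

The instance is *explicit* if the list is written out. This is the case of the empirical risk. It is *succinct* if $J$ is given in binary and the map $r\mapsto(x_r,y_r)$ is given by a Boolean circuit. This is the case of the population risk for a distribution that can be sampled efficiently.

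The *prediction problem* is to decide whether $f_T(x_*)\ge2$ or $f_T(x_*)\le1$, given that one of the two holds. Any discretization with error at most $1/3$ solves it.

We first remove the Gaussian tails. Let $\Xi_B=[-B,B]^{d+1}$. The *truncated system* is (2) for $\xi\in\Xi_B$, with $f_t$ replaced by $f_t^B(x)=\mathbb E[1_{\Xi_B}(\xi)\,a_t\sigma(b_t^Tx)]$.

**Lemma 1.** *Both systems have unique solutions on $[0,N]$. For $B\ge N^2$, $t\le N$ and $|x|\le N$,*
$$
|f_t(x)-f_t^B(x)|\le\exp(CBN^5-B^2/4).
$$

*Proof.* In either system $f_0=0$ and the risk does not increase. Hence $|g_t|\le N$ and $|a_t|\le|a_0|+N^2$. We may therefore replace $a$, on the right-hand sides, by its projection onto $\{|a|\le|a_0|+2N^2\}$. The truncated system then becomes an ODE in $C(\Xi_B;\mathbb R^{d+1})$. Its right-hand side is bounded by $CBN^3$ and has Lipschitz constant $\Lambda=CBN^4$, so it has a unique solution. The risk bound shows that the projection never becomes active.

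Take a solution of the full system, or of the system truncated at some $B'>B$. Its restriction to $\Xi_B$ solves this ODE up to a forcing of size
$$
CBN\,\mathbb E\big[1_{\Xi_B^c}(|a_0|+N^2)\big]\le CBN^4e^{-B^2/4}.
$$
Gronwall's inequality gives the stated bound, both for the predictions and for the particles in $\Xi_B$. Letting $B\to\infty$ gives existence and uniqueness for (2). ∎

## 3 Upper bounds

The arguments in this section are standard for differential equations; compare [6, 15].

**Proposition 2.** *The number $f_T(x_*)$ can be computed to accuracy $2^{-N}$*

1. *in polynomial space, for succinct instances;*
2. *in polynomial time with a #P oracle, for explicit instances;*
3. *in polynomial time, for explicit instances in which $\rho_0$ is replaced by the empirical measure of at most $N$ given points of norm at most $N$.*

*Proof.* By Lemma 1 it suffices to solve the truncated system with $B=N^6$.

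(1) The $k$-th Picard iterate has error at most $\mathrm{poly}\cdot(\Lambda N)^k/k!$, so $k=N^{12}$ iterations suffice. By induction, these iterates are $2^{\mathrm{poly}}$-Lipschitz in $(t,\xi)$. Replace the integrals in $t$ and $\xi$ by Riemann sums of mesh $2^{-p}$, evaluated to accuracy $2^{-p}$. Each iteration multiplies the previous error by $\mathrm{poly}$ and adds $2^{\mathrm{poly}-p}$, so a polynomial $p$ suffices.

One value of an iterate is now obtained from exponentially long sums of values of the previous iterate. We recompute those values whenever they are needed. The recursion has depth $k$, and each level stores only its counters and partial sums.

(2) The function $\sigma$ and its first two derivatives are holomorphic and bounded for $|\mathrm{Im}\,s|\le1$. Consider a real state within distance $1$ of the solution. On the complex ball of radius $1/N$ around it, the right-hand side without projection is holomorphic, and its size and Lipschitz constant are $\mathrm{poly}$. The solution from this state therefore extends to complex times $|t|\le2h$, with $h=1/\mathrm{poly}$, and moves by at most $1$ there. By Cauchy's estimates, the Taylor method of order $p$ and step $h$ has local error $2^{-p}$. Its global error is $2^{\mathrm{poly}-p}$, so we take $p$ polynomial.

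For each step we store only the Taylor coefficients of the $J$ functions $t\mapsto f_t^B(x_r)$. Using $\sigma'=\sigma(1-\sigma)$, power series arithmetic computes a particle's coefficient of order $k+1$ from its lower coefficients and the stored ones of order at most $k$. Thus each new stored coefficient is a Gaussian integral of a function of $\xi$ that is computable in polynomial time from those already stored.

All intermediate values are at most $2^{\mathrm{poly}}$, so these functions are $2^{\mathrm{poly}}$-Lipschitz in $\xi$ and in the stored values. Riemann sums and arithmetic with polynomially many bits therefore suffice. Each sum is evaluated by the oracle.

(3) Use the same Taylor method. The averages now have at most $N$ terms. ∎

## 4 Programming the gradient flow

### 4.1 Programs

A *program* defines functions $\chi_0,\dots,\chi_q:\{\pm1\}^n\to\{\pm1\}$, where $q>n$. It starts from $\chi_0\equiv1$ and $\chi_i(v)=v_i$ for $1\le i\le n$. Each index $j>n$ is a *gate*, specified by

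- a set $S_j$ with $0\in S_j\subset\{0,\dots,j-1\}$;
- a nonempty subcube $\Pi_j\subset\{\pm1\}^{S_j}$ of *patterns*, all with $\pi_0=1$;
- an index $k_j<j$.

We say that $v$ *matches* $\pi\in\Pi_j$ if $\chi_i(v)=\pi_i$ for all $i\in S_j$. It is a *witness* for $\pi$ if, in addition, $\chi_{k_j}(v)=1$. We set
$$
\chi_j(v)=-1\iff v\text{ matches some }\pi\in\Pi_j\text{ that has a witness}. \tag{3}
$$

**Lemma 3.** *Given a prenex quantified Boolean formula, one can construct in polynomial time a program, with $q$ linear in the size of the formula, such that $\chi_q$ is constant and equals its truth value. If all quantifiers are existential, one can take $|\Pi_j|=1$ for all $j$.*

*Proof.* Take $S_j=\{0,k,l\}$, the single pattern with all entries $1$, and $k_j=0$. This gate computes the NAND of $\chi_k$ and $\chi_l$. Such gates give negations and evaluate the quantifier-free part of the formula.

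Next take $S_j=\{0,\dots,i\}$, all patterns with $\pi_0=1$, and $k_j=k$. This gate computes $\neg\exists v_{i+1}\cdots\exists v_n\,\chi_k(v)$. Combined with negations, it removes the quantifiers one at a time, starting from the innermost. For an existential formula we use it once, with $i=0$. ∎

By appending pairs of negations, we may assume that $q$ exceeds any fixed constant. From now on $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$, uniformly in the program, the particle and the time.

### 4.2 A change of scale

We will construct points $(x,y_x)$ with positive weights $\omega_x$ of total mass $Z$. Given $A,L>0$, the actual data are the points $(x/L,Ay_x)$ with probabilities $\omega_x/Z$. Put $\kappa=L^2/A^2$. Measure $a$ and $f$ in units of $A$, $b$ in units of $L$, and time in units of $\kappa Z$. Then (2) becomes
$$
\dot a=\kappa\, g_t(b),\qquad\dot b=a\nabla g_t(b),\qquad g_t(b)=\sum_x\omega_x\big(y_x-f_t(x)\big)\sigma(b^Tx), \tag{4}
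$$
where $f_t(x)=\mathbb E[a_t\sigma(b_t^Tx)]$ and $(Aa_0,Lb_0)=\xi$. We use these units until the end of Section 5.

### 4.3 The data

Let $d=q+4$ and write $b=(\tau,\beta,\gamma,z_0,\dots,z_q)$. The coordinate $\tau$ will be a clock, $\beta$ will stay near $1$, and the $z_i$ will be the bits. The coordinate $\gamma$ only serves to make the target affine. We identify an input $x$ with the linear form $b\mapsto b^Tx$. The *mirror image* of an input or a particle is obtained by negating all its $z$-coordinates. Set
$$
\begin{gathered}
M=q^2,\quad L=q^5,\quad\Theta=q^{10},\quad K=q^{12},\quad\delta=q^{-2},\quad\eta=q^{-12},\\
t_0=q/K,\qquad H=(10q+6)\Theta .
\end{gathered}
$$
The time $H$ is the final time. Let $\mathcal U$ be the box on which $|\tau|\le2H$ and all other coordinates of $b$ lie in $[-2,2]$. The particles should approximately ascend the polynomial
$$
P(b)=\tau+K\Big(\beta-\frac{\beta^3}3\Big)+\sum_{i=0}^q\lambda_i\Big(\frac{z_i^2}2-\frac{z_i^4}4\Big),\qquad
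\lambda_i=\begin{cases}\beta,&i\le n,\\ \tau/\Theta-10i\beta,&i>n.\end{cases}
$$

**Lemma 4.** *One can compute in polynomial time $O(q)$ rational inputs $x_r$ with $|x_r|\le1$, and rational coefficients $c_r$ with $|c_r|\le\mathrm{poly}$, such that $\sum_rc_r\sigma(b^Tx_r)-P(b)$ is within $\eta$ of a constant in $C^2(\mathcal U)$. Each $x_r$ involves at most one of the $z_i$ and does not involve $\gamma$. The family $(x_r,c_r)$ is mirror invariant.*

*Proof.* We have $\sigma(s)-\frac12=\frac s4-\frac{s^3}{48}+\frac{s^5}{480}+O(s^7)$. Solving a Vandermonde system gives, for $k\in\{1,3,5\}$, rational numbers $e_{kl}$ with
$$
\sum_{l=1}^3e_{kl}\big(\sigma(ls)-\tfrac12\big)=s^k+O(s^7).
$$
Hence, for $h|s|\le1$, the function $h^{-k}\sum_le_{kl}\sigma(lhs)$ equals $s^k$ plus a constant, up to an error $O(h^2(1+|s|)^7)$. The same error bound holds for two derivatives.

Each of the $O(q)$ monomials of $P$ has degree $k\in\{1,3,5\}$. It involves at most two variables, of which at most one is a $z_i$. By polarization it is a fixed rational combination of $k$-th powers of linear forms in those variables. Take $h=1/\mathrm{poly}$ small enough, and average each term with its mirror image. ∎

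Put $m_j=2j+4q$. The data consist of four parts.

- **Anchor.** The input $0$, with label $\frac12$ and weight $4K/\kappa$.
- **Background.** The inputs $x_r$ of Lemma 4, with labels $c_r/\omega$ and weights $\omega$.
- **Gates.** For $j>n$ and $\pi\in\Pi_j$, the inputs
$$
\begin{aligned}
D_j&=z_j+M\big[2(z_0-\beta)-(2m_j+3)\beta\big],\\
Q_{j,\pi}&=z_j+M\Big[2\sum_{i\in S_j}(\pi_iz_i-\beta)+(z_{k_j}-\beta)-m_j\beta\Big].
\end{aligned}
$$
Here $D_j$ has label $1$ and weight $\omega$, while $Q_{j,\pi}$ has label $0$ and weight $\omega/|\Pi_j|$.
- **Readout.** The input $X=M\big[z_0+z_q-\beta+20q(\tau-H\beta)/\Theta\big]$, with label $0$ and weight $\omega$.

We also include the mirror images of the gate and readout inputs, with the same labels and weights. Finally we add the term $\theta(y_x-\frac12)\gamma$ to every input, keeping its name. The label is then an affine function of the $\gamma$-coordinate of the input, and the anchor is unchanged.

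Let $\sum'$ denote the sum over all points except the anchor. We fix the remaining parameters in the following order.

1. Choose $\omega$ so that $\sum'\omega_x(2+|x|)^2\le\eta$, where $|x|$ is computed without the $\gamma$-term.
2. Choose $\theta$ so that all $|\theta(y_x-\frac12)|\le1$, and so that the $\gamma$-terms change the sum in Lemma 4 by at most $\eta$ in $C^2(\mathcal U)$.
3. Choose $A\ge q^2/\eta$ so that $\kappa H\sum'\omega_x(|y_x|+3)\le\eta$.

We can take $1/\omega$, $1/\theta$ and $A/L$ to be fixed powers of $q$.

## 5 Analyzing the flow

The data and the initial distribution are mirror invariant. By uniqueness, $f_t$ takes the same value at an input and at its mirror image, and mirror images of particles are particles.

### 5.1 The outer weights

**Lemma 5.** *For $t\le H$, every particle satisfies $|a_t-a_0-1+e^{-Kt}|\le3\eta$. Moreover $|f_t|\le2$.*

*Proof.* The anchor contributes $K(1-\mathbb Ea_t)$ to $\dot a$. As long as $\mathbb E|a_t|\le3$, the other points contribute at most $\eta/H$. Taking expectations gives $|\mathbb Ea_t-1+e^{-Kt}|\le\eta$. Subtracting the equation for the mean gives $|a_t-a_0-\mathbb Ea_t|\le2\eta$. These bounds imply $\mathbb E|a_t|\le2$, so they persist up to time $H$. ∎

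On $\mathcal U$ we can now write, up to a function of $t$ alone,
$$
g_t=P+\psi_t+\phi_t,\qquad\|\psi_t\|_{C^2}+\|\phi_t\|_{C^2}=O(\eta). \tag{5}
$$
Here $P+\psi_t$ is the contribution of the background, including the feedback from $f_t$. The term $\phi_t$ is the contribution of the gates and the readout.

A background input involves at most one bit, and it has the same residual as its mirror image. Therefore $\psi_t$ is even in each $z_i$ separately, and
$$
|\partial_{z_i}\psi_t|\le C\eta|z_i|. \tag{6}
$$
This is why a polynomially small error in the background does not drown the exponentially small signals from the gates.

### 5.2 The initial phase

Call a particle *regular* if all coordinates of $\xi$ are at most $q^2$ in absolute value. Call it *good* if it is regular and $|z_i(t_0)|\ge e^{-7qM}$ for all $i\le n$. Let $G$ be the set of good particles. Let $G_v$ consist of those with $\operatorname{sign}z_i(t_0)=\chi_i(v)$ for $0\le i\le n$. The sets $G_v$ and their mirror images partition $G$.

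Put $\bar\lambda_i(t)=1$ for $i\le n$, and $\bar\lambda_i(t)=t/\Theta-10i$ for $i>n$.

**Lemma 6.** *A regular particle has $|z_i(t_0)|\le1/q$ for all $i$. For $t\in[t_0,H]$, as long as all $|z_i|<2$, it stays in $\mathcal U$ and satisfies*
$$
a=1+O(\eta),\quad\beta=1+O(q^{-10}),\quad\tau=t+O(q^2),\quad|\gamma|\le1, \tag{7}
$$
$$
\dot z_i=\bar\lambda_i(t)(z_i-z_i^3)+O(q^{-8})\,z_i+F_i,\qquad F_i:=a\,\partial_{z_i}\phi_t=O(\eta). \tag{8}
$$
*Moreover, for all $v$ and all $t\le H$,*
$$
\mathbb P(G_v)\ge4^{-q},\qquad\mathbb E\big[(1+|a_t|)1_{G^c}\big]\le e^{-(7q-1)M}. \tag{9}
$$

*Proof.* A regular particle has $|a_0|\le\eta$, and all coordinates of $b_0$ are at most $q^{-3}$ in absolute value. While it is in $\mathcal U$, Lemma 5 and (5) give
$$
\dot\tau=a\big(1+O(q/\Theta)\big),\qquad\dot\gamma=O(\eta),\qquad\dot z_i=O(q).
$$
In the time $s=Kt$ they also give
$$
\frac{d\beta}{ds}=(1-e^{-s})(1-\beta^2)+O(q^{-10}).
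$$
Hence $-\frac12\le\beta\le1+O(q^{-10})$. For $s\ge1$ the quantity $1-\beta$ is damped at rate at least $\frac14$, so $|1-\beta|\le Ce^{-s/4}+O(q^{-10})$. During $[0,t_0]$, the other coordinates of $b$ move by $O(q^{-10})$.

Integrating the equations for $\tau$ and $\gamma$ now gives (7), and shows that the particle can leave $\mathcal U$ only through some $|z_i|=2$. It follows that $a\lambda_i=\bar\lambda_i+O(q^{-8})$. Together with (6), this gives (8).

The set $G_v$ contains every regular particle with $\chi_i(v)Lz_i(0)\ge\frac12$ for $0\le i\le n$. A standard Gaussian exceeds $\frac12$ with probability more than $0.3$. The first bound in (9) follows by independence.

For the second bound, regard $f_t$ as given. The vector field in (4) has divergence $a\Delta g_t$, which is $O(K)$ along regular particles. Its flow map up to time $t_0$ therefore has Jacobian at least $e^{-O(q)}$ on these particles. The initial density is at most $AL^d$. At time $t_0$, the regular particles that are not good lie in a subset of $[-2,2]^{d+1}$ of volume $e^{-7qM+O(q)}$. Their probability is thus at most $e^{-7qM+O(q\log q)}$.

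By Lemma 5 and the Gaussian tail bound, the irregular particles contribute at most $e^{-q^4/5}$ to the expectation in (9). Since $q\log q=o(M)$, the bound follows. ∎

### 5.3 A priori estimates

We write $\langle s\rangle$ for any positive quantity of the form $e^{-(s+o(1))M}$. This notation absorbs factors such as $\omega$, $|\Pi_j|$ and $4^{-q}$. We will use
$$
\tfrac14e^s\le\sigma'(s)\le\sigma(s)\le e^s\qquad(s\le0).
$$

**Lemma 7.** *Every good particle has the following properties on $[t_0,H]$.*

1. *$|z_i|\le1+\delta$ for all $i$.*
2. *$|z_j|\le\frac12$ for $j>n$ and $t\le10j\Theta$.*
3. *For $t\le H-\Theta$, the inputs of gate $j$ contribute at most $\langle2m_j\rangle$ to each $|F_i|$, and the readout contributes at most $e^{-18qM}$. In particular $|F_i|\le e^{-8qM}$.*

*Moreover $|f_t(Q_{j,\pi})|\le\langle m_j\rangle$ and $f_t(D_j)=o(1)$ on $[t_0,H]$.*

*Proof.* Let $H'\le H$ be the last time up to which all good particles satisfy $|z_i|\le1+2\delta$ for all $i$. We prove the claims up to $H'$. Since the velocities of good particles are uniformly bounded in $\mathcal U$, claim 1 then forces $H'=H$.

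By (7), at every good particle,
$$
Q_{j,\pi}\le-(m_j-o(1))M,\qquad D_j\le-(2m_j+3-o(1))M .
$$
For $t\le H-\Theta$ we also have $X\le-19qM$. The mirror images obey the same bounds. Since $m_j\le6q$, (9) gives the asserted bounds on $f_t$.

An input $x$ contributes at most $|a|\,\omega_x|x|\,|y_x-f_t(x)|\,\sigma'(b^Tx)$ to $|F_i|$. For $x=Q_{j,\pi}$, both the residual and $\sigma'$ are at most $\langle m_j\rangle$. For $D_j$ and $X$, the residual is at most $3$. This proves claim 3, because $2m_j\ge8q+4$.

Let $j>n$, and consider the times at which $\bar\lambda_j\le q^{-5}$. As long as $|z_j|\le\frac12$, (8) gives
$$
\frac d{dt}|z_j|\le\big(\bar\lambda_j(1-z_j^2)+O(q^{-8})\big)|z_j|+e^{-8qM}.
$$
The coefficient is negative when $\bar\lambda_j\le-q^{-5}$. The remaining interval has length $2q^5$, and on it the coefficient is at most $2q^{-5}$. Thus $|z_j|\le e^4(1/q+He^{-8qM})<\frac12$ at all these times, which proves claim 2.

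Finally, suppose that $\bar\lambda_i\ge q^{-5}$ and $|z_i|=1+\delta$. The first term in (8) points inward and has size at least $2q^{-7}$. The other terms are $O(q^{-8})$. This proves claim 1. ∎

### 5.4 The gates

**Proposition 8.** *For every $v$, every particle in $G_v$ and every $0\le j\le q$,*
$$
|z_j(t)-\chi_j(v)|\le\delta\qquad\text{for }(10j+3)\Theta\le t\le H .
$$

*Proof.* Write $u=\chi_j(v)z_j$. By Lemma 7 we only need to show $u\ge1-\delta$. When $\bar\lambda_j\ge1$ and $0<u\le1-\delta$, (8) gives
$$
\dot u\ge\delta u+\chi_j(v)F_j. \tag{10}
$$
Since $F_j=O(\eta)$, the inequality $u\ge1-\delta$ persists once it holds at a time with $\bar\lambda_j\ge1$.

*The address bits.* For $j\le n$ we have $u(t_0)\ge e^{-7qM}$ and $|F_j|\le e^{-8qM}$. By (10), $\dot u\ge\delta u/2$ until $u$ reaches $1-\delta$. This takes time at most $14qM/\delta<\Theta$.

*The force on a gate bit.* Let $j>n$, and assume the proposition for all smaller indices and all $v$. Fix $t$ with $(10j-4)\Theta\le t\le H-\Theta$. At a particle of $G_{v'}$, both $\sigma(Q_{j,\pi})$ and $\sigma'(Q_{j,\pi})$ have the following size.

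| relation of $v'$ to $\pi$ | size |
|---|---|
| witness | $\langle m_j\rangle$ |
| matches, but is not a witness | $\langle m_j+2\rangle$ |
| does not match | at most $\langle m_j+4\rangle$ |

The last row also applies to mirror images of these particles, since they have $z_0=-1+O(\delta)$ whereas $\pi_0=1$. All good particles have $a>0$, so (9) gives
$$
\begin{aligned}
f_t(Q_{j,\pi})&=\langle m_j\rangle&&\text{if }\pi\text{ has a witness},\\
|f_t(Q_{j,\pi})|&\le\langle m_j+2\rangle&&\text{otherwise}.
\end{aligned}
$$

We now list all contributions to $F_j$ at a particle of $G_v$.

- The input $D_j$ contributes $+\langle2m_j+3\rangle$.
- If $v$ matches $\pi$ and $\pi$ has a witness, then $Q_{j,\pi}$ contributes a negative amount of size at least $\langle2m_j+2\rangle$.
- If $v$ matches $\pi$ and $\pi$ has no witness, then $v$ itself is not a witness. The contribution has size at most $\langle2m_j+4\rangle$.
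- The patterns not matched by $v$, and all mirrored inputs of gate $j$, contribute at most $\langle2m_j+4\rangle$ in absolute value.
- Later gates have $2m_{j'}\ge2m_j+4$. By Lemma 7, they and the readout contribute at most $\langle2m_j+4\rangle$ in absolute value.
- Earlier gates do not involve $z_j$.

The second item dominates when it is present, and otherwise the first does. By (3), the second item is present exactly when $\chi_j(v)=-1$. Since $2m_j\le12q$, we conclude that
$$
\chi_j(v)F_j\ge\epsilon:=e^{-13qM}.
$$

*The response of the bit.* On $[(10j-4)\Theta,(10j-2)\Theta]$ we have $|u|\le\frac12$ and $-4\le\bar\lambda_j\le-2$. Hence $\dot u\ge-c(t)u+\epsilon$ with $1\le c(t)\le5$. At the end of this interval,
$$
u\ge-e^{-2\Theta}+\epsilon/6>0 .
$$
On $[(10j-2)\Theta,(10j+2)\Theta]$ the same differential inequality holds with $|c(t)|\le5$. So $u$ stays positive, and $u\ge\epsilon/6$ at the end.

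After that, (10) applies. The bit reaches $1-\delta$ within time $\delta^{-1}\log(6/\epsilon)<\Theta$. ∎

## 6 The cost of discretization

Combining Propositions 2 and 8 gives the main result.

**Theorem 9.** *For the flow (1), under polynomial-time many-one reductions:*

1. *The prediction problem for succinct instances is PSPACE-complete.*
2. *The prediction problem for explicit instances is NP-hard, and it lies in $\mathrm P^{\#\mathrm P}$.*

*Both hardness statements hold for instances in which $N=\mathrm{poly}(d)$, all inputs lie in the unit ball, the label is an affine function of one coordinate, and $x_*$ is a training input of probability at least $1/\mathrm{poly}(d)$.*

*Proof.* The upper bounds are given by Proposition 2. Truth of quantified Boolean formulas is PSPACE-complete [22], and its existential case is NP-complete. Take the program of Lemma 3 and the data of Section 4.3.

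By (7) and Proposition 8, every good particle satisfies $X=M(z_0+z_q-1+o(1))$ at time $H$.

- If $\chi_q\equiv1$, then $X=(1+o(1))M$ on the sets $G_v$, and $X=(-3+o(1))M$ on their mirror images. By (9) and symmetry, $f_H(X)=\frac12+o(1)$.
- If $\chi_q\equiv-1$, then $X=(-1+o(1))M$ on all of $G$. By (9), $|f_H(X)|\le e^{-M/2}$.

Return to the original units, with $x_*=X/L$ and $T=\kappa ZH$. The prediction is multiplied by $A$, which is a fixed power of $q$. It is therefore at least $2$ in the first case and at most $1$ in the second.

It remains to check the form of the instance. Before scaling, all inputs have norm $O(q^4)\le L$. The time $T$, the labels and $Z/\omega$ are polynomial in $q=d-4$. Each $|\Pi_j|$ is a power of two, so all weights are integer multiples of $\omega/\max_j|\Pi_j|$. By repeating points we obtain a uniformly weighted list of length $\mathrm{poly}\cdot\max_j|\Pi_j|$. Its $r$-th entry can be computed in polynomial time, which gives the required circuit. In the existential case the whole list has polynomial length. ∎

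**Corollary 10.** *Suppose that a discretization of (1) computes $f_T(x_*)$ within $1/3$ in time $\mathrm{poly}(N)$ on all succinct instances. Then PSPACE equals P, BPP, BQP or $\mathrm P^{\#\mathrm P}$, according as the scheme is deterministic, randomized, quantum, or deterministic with a #P oracle.*

*Under the exponential time hypothesis, no deterministic scheme achieves this accuracy in time $2^{o(d)}\,\mathrm{poly}(N)$, even on explicit instances.*

*Proof.* The first statement is immediate from Theorem 9. For the second, a 3-SAT formula with $n$ variables and $c$ clauses gives an explicit instance with $d=O(n+c)$. The hypothesis excludes running time $2^{o(n+c)}$ for 3-SAT [14]. ∎

**Remark.** The input $x_*$ has probability at least $1/\mathrm{poly}(d)$. The same conclusions therefore apply to schemes that return an efficiently evaluable function within $\varepsilon$ of $f_T$ in $L^2(\mu)$, at a cost that is polynomial in $1/\varepsilon$.

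## 7 A robust example

The construction above relies on exponentially small residuals, and we do not claim that it tolerates errors in the labels. For unbounded activations there is a second obstruction that does tolerate them. It combines the exponential growth of rare neurons, which underlies [8], with the relation between ReLU networks and maximum cuts [23].

In this section $\sigma(s)=\log(1+e^s)$, and we add the weight decay $\frac\lambda2\mathbb E|w|^2$ to the risk. The initialization is still standard Gaussian. Existence and uniqueness follow as in Lemma 1, now using the a priori bound $|w_t|\le C_t(1+|w_0|)$.

**Theorem 11.** *Given a graph on $n$ vertices, none isolated, with $n$ large, and an integer $1\le k\le n^2/4$, one can construct in polynomial time $2n$ inputs and numbers $Y,\lambda\le\mathrm{poly}(n)$ with the following property. Let $\Delta=n^5$, and choose arbitrary labels in $[Y-\Delta,Y+\Delta]$.*

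1. *If the maximum cut is at most $k$, then $|f_t|\le\Delta/2$ at all training inputs for all $t$.*
2. *Otherwise $|f_t|\ge\Delta$ at some training input for some $t\le1$.*

*Proof.* Let $d$ be the number of edges. Orient the edges, and let $x_i\in\{0,\pm1\}^d$ be the incidence vector of vertex $i$. Then $|x_i|\le\sqrt n$, and
$$
\Gamma:=\max_{s\in[-1,1]^n}\Big|\sum_is_ix_i\Big|=2\sqrt{\text{maximum cut}}\in[2,n].
$$
Put $\epsilon=1/(10n)$ and choose a rational $\ell\in[2\sqrt k+4\epsilon,\ 2\sqrt{k+1}-4\epsilon]$. Take the inputs $\pm x_i$, with $Y=2n^{11}$ and $\lambda=Y\ell/(2n)$. Measuring time in units of $2n/Y$, we have
$$
\dot a=g(b)-\ell a,\qquad\dot b=a\nabla g(b)-\ell b,\qquad g(b)=\sum_{i,\pm}c_{i,\pm}(t)\,\sigma(\pm b^Tx_i),
$$
where $c_{i,\pm}$ is the residual divided by $Y$. As long as $|f_t|\le\Delta$ on the data, we have $|c_{i,\pm}-1|\le n^{-6}$. Consequently
$$
\nabla g=\sum_i\tanh(b^Tx_i/2)\,x_i+O(n^{-4}),\qquad|\nabla g|\le\Gamma+\epsilon,\qquad0\le g\le(\Gamma+\epsilon)|b|+2n .
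$$

In the first case these bounds give $\frac d{dt}|w|\le-3\epsilon|w|+2n$. Hence $|w_t|\le|w_0|+10n^2$, and $|f_t|=O(n^{9/2})\le\Delta/2$ on the data. By continuity this holds for all time.

In the second case, suppose that $|f_t|\le\Delta$ on the data up to the rescaled time $n^6$. Let $s\in\{\pm1\}^n$ be a maximum cut, and put $e=\Gamma^{-1}\sum_is_ix_i$ and $u=b^Te$. Every vertex meets a cut edge, so $s_ix_i^Te\ge2/n$. Consider the region
$$
\mathcal C=\{a\ge n^2,\ u\ge n^2,\ |b-ue|\le u/n^2\}.
$$
On $\mathcal C$ we have $s_ib^Tx_i\ge n$ for all $i$. Thus $\nabla g=\Gamma e+O(n^{-4})$ and $g\ge(\Gamma-\epsilon)u$, which gives
$$
\dot a\ge(\Gamma-\epsilon)u-\ell a,\qquad\dot u\ge(\Gamma-\epsilon)a-\ell u,\qquad\frac d{dt}|b-ue|\le Cn^{-4}a-\ell|b-ue| .
$$
The velocity points inward on each face of $\mathcal C$, so $\mathcal C$ is invariant. Inside it, $a+u$ grows at least like $e^{3\epsilon t}$.

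The region contains the unit ball around $(2n^2,2n^2e)$, which has Gaussian measure at least $e^{-O(n^4)}$. Hence $\mathbb E|w_t|^2\ge e^{6\epsilon t-O(n^4)}$. But the regularized risk does not increase, so $\mathbb E|w_t|^2\le\mathrm{poly}(n)$. At $t=n^6$ this is a contradiction. In the original units that time is $n^{-4}\le1$. ∎

The bound on $\mathbb E|w_t|^2$ also makes the predictions $\mathrm{poly}(n)$-Lipschitz in time. Predictions at polynomially many times therefore decide the maximum cut problem, which is NP-complete [10]. This remains true if the scheme is allowed to solve the flow for perturbed labels of its own choosing.

## 8 Discussions

The framework of [9] has two kinds of discretization, one in parameter space and one in real space. For two-layer networks, the results above describe the cost of undoing them. Infinite width makes the training dynamics NP-hard. Passing to the population risk as well makes it PSPACE-complete.

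We draw three conclusions for the design of continuous models.

1. Representing a function as an expectation makes it cheap to evaluate from samples. It does not make the evolution of that expectation cheap to compute.
2. Accuracy over long times cannot in general be secured by choosing a better scheme. Under standard complexity assumptions, a polynomial error bound needs further hypotheses on the data or the solution, such as those in [11, 12]. A simple target function is not enough.
3. Convergence of the continuous flow in polynomial time does not by itself give an efficient algorithm.

These are worst-case statements about predictions at a finite time. They use specially constructed inputs and polynomially large labels, and they do not say that finite networks learn poorly. We have not determined the exact complexity for explicit data between NP and $\mathrm P^{\#\mathrm P}$, nor whether hardness persists for Gaussian inputs.
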